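\documentclass[final]{siamltex}

\usepackage{amssymb,amsmath}
\newcommand{\R}{{\mathbf R}}
\newcommand{\CC}{{\mathbf C}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\T}{{\mathbf T}}
\newcommand{\D}{{\cal D}}
\newcommand{\K}{{\cal K}}
\newcommand{\HH}{{\cal H}}
\newcommand{\HC}{{\cal H}_{\mathbf C}}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\sB}{{\mathsf B}}
\newcommand{\ka}{\varkappa}
\newcommand{\eps}{\varepsilon}
\def\Sh{\mathop{\rm Sh}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}
\def\GL{\mathop{\rm GL}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Real{\mathop{\rm Re}\nolimits}

\begin{document}

\title{Limit shapes of reachable sets of time-dependent linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider controllable time-dependent linear systems with a bounded central symmetric control set. Suppose that the coefficients belong to a Hardy field, as rational and exp-log functions do, and that the control set tends to a convex body. We prove that the shape of the reachable set then converges as time tends to infinity, and we describe the limit. Under an integrability condition, the same holds as time tends to zero, even if the coefficients are flat or singular there. For analytic quasi-periodic coefficients the picture is the opposite: in an explicit family of single-input systems, a Baire generic member has every zonoid among its limit shapes.
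\end{abstract}

\begin{keywords}
Time-dependent linear system, reachable sets, limit shape, Hardy field.
\end{keywords}

\begin{AMS}
93B03, 34H05, 34E05, 52A21
\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{LIMIT SHAPES OF REACHABLE SETS}{LIMIT SHAPES OF REACHABLE SETS}

\section{Problem statement}
We deal with the control system
\begin{equation}\label{syst}
\dot x=A(t)x+B(t)u,\quad x\in\R^n,\quad u\in U(t)\subset\R^m,
\end{equation}
where the matrices $A$, $B$ and the central symmetric convex body $U$ are continuous in $t$. Let $\D(T)$ be the set of states that can be reached at time $T$ from $x(0)=0$. The question is whether the shape of $\D(T)$, that is, its class modulo invertible linear maps, settles down as $T\to\infty$ or as $T\to0$.

Two examples with $n=2$, $A=0$, $|u|\le1$ show what to expect. If $B=(1,t)^*$, then $\D(T)=\diag(T,T^2)\D(1)$, and the shape never changes. If $B=(1,e^t)^*$, the first coordinate is accumulated over the whole interval $[0,T]$, while the second is made during the last few units of time. The two can be steered almost independently, and the shape tends to that of a square as $T\to\infty$. Thus several time scales may be present in one system.

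Ovseevich \cite{ovs} discovered that time-invariant systems have a limit shape as $T\to\infty$. For periodic systems the shape is asymptotically periodic \cite{fig}, and singularly perturbed systems are treated in \cite{sing}. Goncharova and Ovseevich \cite{birth} showed that a limit shape exists as $T\to0$ for smooth data under a Kalman type condition. In \cite{icinco} they expressed the hope that the large-time theory extends to general time-dependent systems. We know of no such extension beyond the periodic case.

We give one positive and one negative answer. The positive one concerns \emph{tame} systems, whose coefficients lie in a Hardy field and whose control set has a limit. This class contains all systems with polynomial, rational or exp-log coefficients and a fixed control set. We show that every controllable tame system has a limit shape as $T\to\infty$. Nothing is assumed about the growth of the coefficients, the spectrum, or resonances. Up to one explicit factor, the limit is a product of averaged reachable sets of stable autonomous systems, and every such product occurs. The same proof gives a limit as $T\to0$ for flat or singular tame coefficients, provided that the integral defining $\D(T)$ converges absolutely. The negative answer is that for analytic quasi-periodic coefficients the limit points of the shapes can fill the whole set of shapes of zonoids.

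Families of sets definable in an o-minimal structure always have Hausdorff limits; see, e.g., \cite{karimov}. This does not settle the tame case, because solutions and reachable sets of a tame system may oscillate ever faster. Our main external tool is the description of these solutions by Aschenbrenner, van den Dries and van der Hoeven \cite{adh}.

\section{Shapes of reachable sets}
We use the language of \cite{ovs,birth}. For central symmetric convex bodies put $\rho(\Omega_1,\Omega_2)=\log(t_1t_2)$, where $t_1,t_2\ge1$ are the least numbers with $t_1\Omega_1\supset\Omega_2$ and $t_2\Omega_2\supset\Omega_1$. The class of $\Omega$ under linear isomorphisms is denoted by $\Sh\Omega$. Minimizing $\rho$ over representatives gives the Banach--Mazur metric on the compact space $\mathbb S$ of $n$-dimensional shapes. A convex set lying in a larger space is regarded as a body in its real linear span.

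If $\Phi$ is a real or complex fundamental matrix of $\dot x=Ax$, then
\begin{equation}\label{reach}
\D(T)=\Phi(T)\int_0^T\Phi(t)^{-1}B(t)U(t)\,dt .
\end{equation}
Here $\int F(t)U(t)\,dt$ is the set of all integrals $\int Fu\,dt$ with $u(t)\in U(t)$. Its support function is $\xi\mapsto\int h_t(F(t)^\dagger\xi)\,dt$, where $h_t$ is the support function of $U(t)$ and $F^\dagger\xi=\Real F^*\xi$. We view $\CC^d$ as a real space with the scalar product $\Real\xi^*z$, and $^*$ is the conjugate transpose. The next lemma allows us to use complex coordinates freely.

\begin{lemma}\label{complex}
Let $\Omega_T\subset\CC^n$ be the image of a central symmetric convex body $\D(T)\subset\R^n$ under an invertible complex matrix. Suppose that $\Omega_T\to\Omega$ in the Hausdorff metric and that $\Omega$ spans $\CC^n$ over $\CC$. Then $\Omega$ has real dimension $n$, and $\Sh\D(T)\to\Sh\Omega$.
\end{lemma}

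\begin{proof}
The real dimension of $\Omega$ is at least $n$ by the spanning condition. It is at most $n$, since $n+1$ independent vectors of $\Omega$ would give $n+1$ independent vectors of $\Omega_T$. Let $\pi$ be the orthogonal projection onto the real span of $\Omega$. Then $\pi\Omega_T\to\Omega$. Hence $\pi\Omega_T$ is eventually an $n$-dimensional linear image of $\D(T)$, and $\rho(\pi\Omega_T,\Omega)\to0$.
\end{proof}

The limits will be built from the following bodies. Let $\T^q=(\R/2\pi\Z)^q$, $q\ge0$, with the normalized Haar measure $d\theta$. Take a real $d\times d$ Hurwitz matrix $\sA$, a real $d\times m$ matrix $\sB$, and a continuous homomorphism $R:\T^q\to\GL_d(\R)$ whose values commute with $\sA$. For a central symmetric convex body $U\subset\R^m$ put
\begin{equation}\label{standard}
\K=\int_0^\infty\!\!\int_{\T^q}R(\theta)e^{\sA\tau}\sB U\,d\theta\,d\tau .
\end{equation}
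We call $\K$ a \emph{standard body} over $U$. It is the infinite-time reachable set of the stable system $(\sA,\sB)$, averaged over a torus of symmetries of $\sA$. The span of $\K$ is the span of the vectors $R(\theta)e^{\sA\tau}\sB u$. It is invariant under $\sA$ and $R$, so by restricting to it we can always make $\K$ full-dimensional.

\section{Main result: Tame case}
A \emph{Hardy field} is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. Examples are the rational functions, the functions meromorphic at infinity, and the functions built from $t$ by arithmetic operations, $\exp$ and $\log$.

We call system (\ref{syst}) on $[0,\infty)$ \emph{tame at infinity} if the germs of all entries of $A$ and $B$ lie in one Hardy field and $U(t)$ tends to a convex body $U$ as $t\to\infty$. We call a system on $(0,1]$ \emph{tame at zero} if $A(1/t)$, $B(1/t)$, $U(1/t)$ have these properties.

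Systems for which $A$, $B$ and the family $U(t)$ are definable in an o-minimal expansion of the real field reduce to tame ones. Indeed, let the positive definite matrix $J(t)$ map the unit ball onto the John ellipsoid of $U(t)$. The definable family $J^{-1}U$ lies between two fixed balls and therefore converges, and we can replace $(B,U)$ by $(BJ,J^{-1}U)$.

Let $E$ be the space of real solutions of $\dot p=-A^*p$ for which
$$\|p\|=\int_0^\infty h_t(B(t)^*p(t))\,dt<\infty .$$
If some $\D(T)$ is a body, this is a norm. Let $\Omega_0$ be the unit ball of the dual space $E^*$; it is a point if $E=0$.

\begin{theorem}\label{large}
Let system {\rm(\ref{syst})} be tame at infinity, and let $\D(T)$ be a body for large $T$. Then there are standard bodies $\K_1,\dots,\K_r$ over $U$, $r\ge0$, such that
$$\Sh\D(T)\to\Sh(\Omega_0\times\K_1\times\dots\times\K_r)\quad\mbox{as }T\to\infty .$$
\end{theorem}

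\begin{theorem}\label{small}
Let system {\rm(\ref{syst})} be tame at zero. Assume that $\Phi^{-1}B$ is absolutely integrable near zero, and that the set $\D(T)$ given by {\rm(\ref{reach})} is a body for all small $T>0$. Then there are standard bodies $\K_1,\dots,\K_r$ over $U$ such that
$$\Sh\D(T)\to\Sh(\K_1\times\dots\times\K_r)\quad\mbox{as }T\to0 .$$
\end{theorem}

\begin{theorem}\label{converse}
The shape of any finite product of standard bodies over $U$ is the limit in Theorem {\rm\ref{large}} for a system with polynomial $A,B$, and the limit in Theorem {\rm\ref{small}} for a system with rational $A,B$. In both cases $U(t)\equiv U$.
\end{theorem}

Each factor $\K_j$ belongs to its own time scale, in which a part of the system looks autonomous. The torus records the oscillations that are infinitely fast on this scale.

Here are some examples with $U=[-1,1]$. For $\ddot y+ty=u$ and $T\to\infty$ the scale is $\log t$, the torus is a circle, and the limit is a disc. The shape of a chain of $n$ integrators, which appears in \cite{birth}, is standard with $q=0$, $\sA=-\diag(1,\dots,n)$, $\sB=(1,\dots,1)^*$. For $A=0$ and $B=e^{-1/t}(1,t)^*$ the Kalman type condition of \cite{birth} fails at $t=0$. The scale is then $1/t$, and the limit as $T\to0$ is the shape of $\int_0^\infty e^{-\tau}(1,\tau)^*U\,d\tau$.

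Theorem \ref{large} contains the existence theorem of \cite{ovs}, and Theorem \ref{small} contains that of \cite{birth} for analytic $A,B$. We claim no rate of convergence, and arbitrary $C^\infty$ data need not be tame.

The proofs rest on three lemmas and on a filtration of the dual space by time scales. This filtration replaces the filtration by order of vanishing used in \cite{birth}.

\subsection{Hardy fields}
By Zorn's lemma, the coefficients lie in a maximal Hardy field $\HH$. Put $\HC=\HH+i\HH$. We need the following classical facts \cite{rosen}, \cite[\S5.3]{adh}.

The field $\HH$ contains the constants and $t$. It is closed under $\exp$ and antiderivatives, and under logarithms and square roots of positive elements. Its elements are eventually monotone, so every bounded element of $\HC$ has a limit. For $f,g\in\HH$ with $|g|\to\infty$, l'H\^opital's rule gives
\begin{equation}\label{hopital}
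\lim f/g=\lim f'/g',
\end{equation}
both limits existing in $[-\infty,\infty]$. If $s,\phi\in\HH$ and $\phi'\ne0$, then $s'/\phi'$ is eventually monotone and of constant sign. Integration by parts therefore gives van der Corput's bound
\begin{equation}\label{corput}
\Bigl|\int_a^b e^{i\phi}s'\,dt\Bigr|\le3\max_{[a,b]}|s'/\phi'|\quad\mbox{for all large }a<b .
\end{equation}
Its use for equidistribution in Hardy fields is well known; cf.\ \cite{bosh}.

We say that elements of $\HH$ are \emph{apart} if any two of them either coincide or have a difference tending to $\pm\infty$. The one deep fact we use is the following.

\begin{proposition}[{\cite[\S7.4, Corollary 7.4.25]{adh}}]\label{ADH}
Let $\HH$ be a maximal Hardy field, and let $A$ be an $n\times n$ matrix over $\HC$. Then $\dot x=Ax$ has a fundamental matrix with germ $M\diag(e^{i\phi_1},\dots,e^{i\phi_n})$, where $M\in\GL_n(\HC)$ and $\phi_1,\dots,\phi_n\in\HH$ are apart.
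\end{proposition}

It follows that
\begin{equation}\label{solve}
\mbox{for all }a,b\in\HC\mbox{ the equation }y'=ay+b\mbox{ has a solution in }\HC .
\end{equation}
Indeed, the system $y'=ay+bz$, $z'=0$ has a solution $e^{i\phi}(y_1,z_1)$ with $y_1,z_1\in\HC$ and $z_1\neq0$. Then $e^{i\phi}z_1$ is constant, and $y=y_1/z_1$ is as required.

\subsection{Three lemmas}
In the first two lemmas $s\in\HH$ tends to $+\infty$ and serves as a new time. We write $\partial=d/ds=(1/s')\,d/dt$; this derivation preserves $\HC$. The first lemma says that terms with different phases cannot cancel.

\begin{lemma}\label{cancel}
Let $v=\sum_l e^{i\chi_l}g_l$ be a nonempty finite sum, where the $\chi_l\in\HH$ are distinct and apart, and the $g_l\in\HC^m$ are nonzero with $\lim s^{-1}\log|g_l|>0$. Then $\int^\infty e^{-\eps s}|v|^2\,ds=\infty$ for some $\eps>0$.
\end{lemma}

\begin{proof}
Let $\gamma\in\HH$ be the eventually largest of the $|g_l|$. The vectors $g_l/\gamma$ have limits $c_l$, not all zero. Let $\sigma\in\HH$ be the eventually smallest of $s$ and the $|\chi_l-\chi_k|$, $l\ne k$. Then $\sigma\to\infty$, and by (\ref{hopital}) the ratios $\sigma'/s'$ and $\sigma'/(\chi_l'-\chi_k')$ are bounded. By (\ref{corput}),
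$$\int^T\Bigl|\sum_l e^{i\chi_l}c_l\Bigr|^2d\sigma=\sigma(T)\sum_l|c_l|^2+O(1).$$
Since $v/\gamma=\sum e^{i\chi_l}c_l+o(1)$, the integral $\int^\infty|v/\gamma|^2d\sigma$ diverges. So does $\int^\infty|v/\gamma|^2ds$. Finally, $\gamma^2\ge e^{\eps s}$ eventually, for some $\eps>0$.
\end{proof}

The second lemma is the central one. It gives a gauge transformation that makes the system $\partial z=Gu$ asymptotically autonomous without loss of controllability. We normalize the controllability Gramian to the identity, a familiar device in the theory of balanced realizations \cite{vk}. The point is that this can be done inside the Hardy field, where bounded quantities converge.

\begin{lemma}\label{gauge}
Let $G$ be a matrix with rows $e^{i\chi_l}g_l$, $l=1,\dots,p$, where $g_l\in\HC^m$, the phases $\chi_l\in\HH$ are apart, and the $\partial\chi_l$ are bounded. Let $\ka=\pm1$. Assume that every nontrivial complex linear combination $g$ of vectors $g_l$ with a common phase is nonzero and satisfies
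\begin{equation}\label{exponent}
0<\ka\lim s^{-1}\log|g|<\infty .
\end{equation}
Then there is an invertible $C^1$ matrix function $Y$, defined for large $s$, such that
$$(\partial Y)Y^{-1}\to\ka\sA,\qquad YG\to\sB,$$
where $\sA$ is Hurwitz and the complex pair $(\sA,\sB)$ satisfies the Kalman condition.
\end{lemma}

\begin{proof}
First let $\ka=1$. Write $G=X\Gamma$, where $X=\diag(e^{i\chi_l})$ and $\Gamma$ has rows $g_l$. By (\ref{solve}), the equations
$$\partial P_{lk}+i(\partial\chi_l-\partial\chi_k)P_{lk}=g_lg_k^*$$
have a solution $P$ over $\HC$. Since $P^*$ is also a solution, we may take $P$ Hermitian. The matrix $W=XPX^*$ satisfies $\partial W=GG^*$, so it is nondecreasing.

Let $\xi\ne0$ be a constant vector. After collecting equal phases, Lemma \ref{cancel} applies to $\xi^*G$, and so $\xi^*W\xi\to\infty$. By monotonicity and compactness of the unit sphere, $W\ge I$ eventually. By (\ref{exponent}), $W\le e^{Cs}I$ eventually, for some $C$. The same bounds hold for $P$.

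Let $P=LL^*$ be the Cholesky factorization, with $L$ lower triangular and $L_{ll}>0$. It involves only field operations, conjugation and square roots of positive elements, so $L$ is a matrix over $\HC$. Put $Y=L^{-1}X^*$. The matrices
$$\widetilde A=(\partial Y)Y^{-1}=-L^{-1}\partial L-iL^{-1}\diag(\partial\chi_l)L,\qquad \widetilde B=YG=L^{-1}\Gamma$$
have entries in $\HC$. The matrix $\widetilde A$ is lower triangular, and $\widetilde A_{ll}=-\partial\log L_{ll}-i\partial\chi_l$. Differentiating the identity $YWY^*=I$, we get
\begin{equation}\label{lyap}
\widetilde A+\widetilde A^*+\widetilde B\widetilde B^*=0 .
\end{equation}
Taking the trace gives $\tr\widetilde B\widetilde B^*=\partial\log\det P$. This is bounded by (\ref{hopital}), because $0\le\log\det P\le pCs$. So $\widetilde B$ is bounded. By (\ref{lyap}), the off-diagonal entries of the triangular matrix $\widetilde A$ are bounded, and so are the real parts of its diagonal entries. Their imaginary parts are bounded by hypothesis. Hence there are limits $\widetilde A\to\sA$ and $\widetilde B\to\sB$. By (\ref{hopital}) and (\ref{lyap}), the eigenvalues of $\sA$ have real parts $-a_l$, where
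\begin{equation}\label{al}
a_l=\lim s^{-1}\log L_{ll}\ge0 .
\end{equation}

We claim that all $a_l$ are positive. Otherwise let $l$ be the first index with $a_l=0$. We construct a solution of the upper triangular system $\partial\eta=-\widetilde A^*\eta$ as follows. Put $\eta_k=0$ for $k>l$, and $\eta_l=\exp(-\int\overline{\widetilde A_{ll}}\,ds)$. For $k=l-1,\dots,1$ put
$$\eta_k(s)=\int_s^\infty\exp\Bigl(\int_s^\sigma\overline{\widetilde A_{kk}}\Bigr)\sum_{j>k}\overline{\widetilde A_{jk}(\sigma)}\,\eta_j(\sigma)\,d\sigma .$$
Since $a_k>0$ for $k<l$, induction shows that these integrals converge and that $\eta=O(e^{\delta s})$ for every $\delta>0$. The vector $\xi=Y^*\eta$ is constant and nonzero. But $\xi^*G=\eta^*\widetilde B=O(e^{\delta s})$ for every $\delta>0$, which contradicts Lemma \ref{cancel}. So $\sA$ is Hurwitz.

In the limit, (\ref{lyap}) now yields $\int_0^\infty e^{\sA\tau}\sB\sB^*e^{\sA^*\tau}d\tau=I$. This implies the Kalman condition.

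Next let $\ka=-1$. The limit in (\ref{exponent}) takes finitely many values, because its sublevel sets are subspaces. So for large $c$ the matrix $e^{cs}G$ satisfies the hypothesis with $\ka=1$. Let $Y_c$, $\sA_c$, $\sB$, $W$, $L$ be the objects constructed for it, and put $Y=e^{cs}Y_c$. Then $YG\to\sB$ and $(\partial Y)Y^{-1}\to\sA_c+cI$. Choose $0<\eps<c$ with $G=O(e^{-\eps s})$. Then $L_{ll}^2\le W_{ll}=O(e^{2(c-\eps)s})$, and (\ref{al}) gives $a_l\le c-\eps$. Therefore $\sA=-(\sA_c+cI)$ is Hurwitz. The Kalman condition is unaffected by this shift and change of sign.
\end{proof}

The third lemma separates time scales and averages fast phases. In it $T\to\infty$, and $\Delta(T)$ stands either for $[0,T]$ or for $[T,\infty)$. The bodies $U(t)$ are continuous in $t$ and tend to $U$.

\begin{lemma}\label{limit}
For $j=1,\dots,r$ let $\K_j$ be the standard body over $U$ with data $(\sA_j,\sB_j,R_j)$. Let $s_j\in\HH$ and $\psi_j\in\HH^{q_j}$ satisfy
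$$s_j\to+\infty,\qquad s_j=o(s_{j+1}),\qquad |k\cdot\psi_j'|/s_j'\to\infty\quad\mbox{for all }k\in\Z^{q_j}\setminus\{0\}.$$
Put $\tau_j=|s_j(T)-s_j(t)|$. Let the matrices $Z_j(T,t)$, continuous in $t\in\Delta(T)$, have the following properties for some $C,\eps>0$ and some large $t_1$.
\begin{enumerate}
\item[{\rm(a)}] For $t\ge t_1$ we have $Z_j=s_j'(t)R_j(\psi_j(t))N_j(T,t)$, where $|N_j|\le Ce^{-\eps\tau_j}$, and $N_j-e^{\sA_j\tau_j}\sB_j\to0$ uniformly for bounded $\tau_j$.
\item[{\rm(b)}] The integral of $|Z_j|$ over $\Delta(T)\cap[0,t_1]$ tends to zero.
\end{enumerate}
If $\Delta(T)=[0,T]$, we also allow a block $Z_0(t)$ that is absolutely integrable on $[0,\infty)$. Let $Z$ be the column of all the blocks. Then, in the Hausdorff metric,
$$\int_{\Delta(T)}Z(T,t)U(t)\,dt\ \to\ \Bigl(\int_0^\infty Z_0(t)U(t)\,dt\Bigr)\times\K_1\times\dots\times\K_r ,$$
where the first factor is omitted if there is no block $Z_0$.
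\end{lemma}

\begin{proof}
It suffices to prove that the support functions converge pointwise. Fix $\lambda>0$ and consider the windows $I_j=\{t\in\Delta(T):t\ge t_1,\ \tau_j\le\lambda\}$. Their left ends tend to infinity. By (a) and (b),
\begin{equation}\label{tail}
\limsup_{T\to\infty}\int_{\Delta(T)\setminus I_j}|Z_j|\,dt\le C'e^{-\eps\lambda},
\end{equation}
with $C'$ independent of $\lambda$. If $1\le l<j$, then $s_l'/s_j'\to0$ by (\ref{hopital}), and
$$\int_{I_j}|Z_l|\,dt\le C''\lambda\sup_{I_j}(s_l'/s_j')\to0 .$$
The integral of $|Z_0|$ over $I_j$ also tends to zero. As $\lambda$ is arbitrary, we obtain
\begin{equation}\label{singular}
\int_{\Delta(T)}\min(|Z_l|,|Z_j|)\,dt\to0\quad\mbox{for }l<j .
\end{equation}
The functions $h_t$ have a common Lipschitz constant $c$. By singling out the longest of given vectors $v_j$, we see that
$$\Bigl|h_t\Bigl(\sum_j v_j\Bigr)-\sum_jh_t(v_j)\Bigr|\le2c\sum_{l<j}\min(|v_l|,|v_j|).$$
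By (\ref{singular}), the support function at $\xi=(\xi_j)$ is therefore $\sum_j\int_{\Delta(T)}h_t(Z_j^\dagger\xi_j)\,dt+o(1)$. The term with $j=0$ has the required limit.

Let $j\ge1$, and use $\tau=\tau_j\in[0,\lambda]$ as the variable on $I_j$. Denote the support function of $U$ by $h$. By (a),
$$\int_{I_j}h_t(Z_j^\dagger\xi_j)\,dt=\int_0^\lambda h\bigl((R_j(\psi_j)e^{\sA_j\tau}\sB_j)^\dagger\xi_j\bigr)\,d\tau+o(1).$$
By (\ref{corput}), $\int_a^be^{ik\cdot\psi_j}d\tau\to0$ for $k\ne0$ and every $[a,b]\subset[0,\lambda]$. Hence the image of $d\tau$ under $\tau\mapsto(\tau,\psi_j)$ tends weakly to $d\tau\,d\theta$ on $[0,\lambda]\times\T^{q_j}$. Letting first $T$ and then $\lambda$ tend to infinity, and using (\ref{tail}), we get the support function of $\K_j$.
\end{proof}

\subsection{Proof of Theorems \ref{large} and \ref{small}}
We prove both theorems at once. Put $\ka=1$ for the first and $\ka=-1$ for the second.

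{\it Step 1. Reduction to $A=0$.} If $\ka=1$, take $\Phi$ from Proposition \ref{ADH}, and put $F=\Phi^{-1}B$ and $\Delta(T)=[0,T]$. If $\ka=-1$, replace $t,T$ by $1/t,1/T$ in (\ref{reach}). Choose $\Phi(1/t)$ by applying Proposition \ref{ADH} to the matrix $-t^{-2}A(1/t)$. Put $F(t)=t^{-2}\Phi(1/t)^{-1}B(1/t)$ and $\Delta(T)=[T,\infty)$, and write $U(t)$ for $U(1/t)$.

In both cases $T\to\infty$, and up to an invertible complex matrix the reachable set is
$$\int_{\Delta(T)}F(t)U(t)\,dt\subset\CC^n .$$
Each row of $F$ has a germ $e^{i\phi}f$ with $f\in\HC^m$, and the phases $\phi\in\HH$ of the rows are apart. Since the reachable set is a body, the rows of $F$ are linearly independent over $\CC$ on $\Delta(T)$ for all large $T$.

{\it Step 2. Filtration by time scales.} For a phase $\phi$ let $V_\phi\subset\CC^n$ be the coordinate subspace corresponding to the rows with this phase. For $\xi\in V_\phi$ the germ of $\xi^*F$ is $e^{i\phi}f_\xi$ with $f_\xi\in\HC^m$. Thus $|f_\xi|\in\HH$, and the germ of
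$$\mu_\xi(T)=\int_{\Delta(T)}|\xi^*F|\,dt$$
belongs to $\HH$ as well. If $\ka=1$, let $V_\phi^0$ be the subspace on which $\mu_\xi$ is bounded. If $\ka=-1$, let $V_\phi^0=0$. For $\xi\in V_\phi\setminus V_\phi^0$ the germ $\sigma_\xi=\ka\log\mu_\xi$ tends to $+\infty$.

Call two elements of $\HH$ tending to $+\infty$ \emph{comparable} if their ratio has a finite nonzero limit. If they are not comparable, one is $o$ of the other. For such an element $s$ put
$$V_\phi(s)=\{\xi\in V_\phi:\ \mu_\xi\le e^{\ka cs}\mbox{ eventually, for some }c>0\}.$$
This is a subspace, by the triangle inequality. A vector $\xi\in V_\phi\setminus V_\phi^0$ lies in it if and only if $\sigma_\xi=O(s)$ when $\ka=1$, or $s=O(\sigma_\xi)$ when $\ka=-1$. So the subspaces $V_\phi(\sigma_\xi)$ form a chain, and incomparable germs $\sigma_\xi$ give different subspaces. Hence the germs $\sigma_\xi$, for all phases together, fall into finitely many classes. Choose representatives $s_1,\dots,s_r$ with $s_j=o(s_{j+1})$. Taking complements of consecutive subspaces of each chain, we get
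$$V_\phi=V_\phi^0\oplus V_\phi^1\oplus\dots\oplus V_\phi^r ,$$
where $\sigma_\xi$ is comparable with $s_j$ for every nonzero $\xi\in V_\phi^j$, $j\ge1$.

For such $\xi$ we have $s_j^{-1}\log\mu_\xi\to a$ with $0<\ka a<\infty$. By (\ref{hopital}), $|f_\xi|=|\mu_\xi'|\sim|a|s_j'\mu_\xi$. Therefore
\begin{equation}\label{growth}
s_j^{-1}\log|f_\xi/s_j'|\to a .
\end{equation}
After a constant change of basis in each $V_\phi$, the matrix $F$ splits into blocks of rows $F_0,F_1,\dots,F_r$, where $F_j$ corresponds to $\bigoplus_\phi V_\phi^j$. The block $F_0$ is absolutely integrable, and it is absent if $\ka=-1$. We make the same change in $\Phi$.

{\it Step 3. Fast and slow phases.} Fix $j\ge1$. Let $\Lambda\subset\HH$ be the additive group generated by the phases of $F_j$. Let $\Lambda_0$ be the subgroup of those $\chi$ for which $\chi'/s_j'$ is bounded. The group $\Lambda/\Lambda_0$ is finitely generated and torsion-free, hence free. Lift a basis of it to a tuple $\psi_j\in\Lambda^{q_j}$. Then $|k\cdot\psi_j'|/s_j'\to\infty$ for every integer vector $k\ne0$. Each phase of $F_j$ has a unique form $k\cdot\psi_j+\chi$ with $k\in\Z^{q_j}$ and $\chi\in\Lambda_0$.

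Group the rows of $F_j$ according to $k$. For large $t$ we obtain
$$F_j=s_j'R_j(\psi_j)G_j ,$$
where $G_j$ is a column of blocks $G_{jk}$, and $R_j(\theta)$ multiplies the $k$th block by $e^{ik\cdot\theta}$. By (\ref{growth}), each $G_{jk}$ satisfies the hypotheses of Lemma \ref{gauge} with $s=s_j$. Let $Y_{jk}$, $\sA_{jk}$, $\sB_{jk}$ be given by that lemma. Put $Y_j=\diag_k(Y_{jk})$ and $\sA_j=\diag_k(\sA_{jk})$, and let $\sB_j$ be the column of the $\sB_{jk}$. Both $Y_j$ and $\sA_j$ commute with $R_j$. Regarded as real data, $(\sA_j,\sB_j,R_j)$ define a standard body $\K_j$.

{\it Step 4. Passage to the limit.} Put $Z_0=F_0$ and $Z_j(T,t)=Y_j(T)F_j(t)$. For large $t$ we have $Z_j=s_j'R_j(\psi_j)N_j$ with
$$N_j(T,t)=\bigl[Y_j(T)Y_j(t)^{-1}\bigr]\bigl[Y_j(t)G_j(t)\bigr].$$
The second bracket tends to $\sB_j$ as $t\to\infty$. The first is the transition matrix, in the time $s_j$, of a linear system whose matrix tends to $\ka\sA_j$. It is taken forward in time if $\ka=1$, and backward if $\ka=-1$. Since $\sA_j$ is Hurwitz, this transition matrix is $O(e^{-\eps\tau_j})$, and its difference from $e^{\sA_j\tau_j}$ tends to zero uniformly for bounded $\tau_j$. This proves condition (a) of Lemma \ref{limit}. If $\ka=1$, the same bound shows that $Y_j(T)\to0$, which gives (b). If $\ka=-1$, condition (b) is trivial. Thus
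$$\Omega_T=\int_{\Delta(T)}Z(T,t)U(t)\,dt\ \to\ \Omega=\Omega_0'\times\K_1\times\dots\times\K_r,\qquad \Omega_0'=\int_0^\infty F_0U(t)\,dt ,$$
with no factor $\Omega_0'$ if $\ka=-1$. The set $\Omega_T$ is the image of the reachable set under an invertible complex matrix.

We check that $\Omega$ spans $\CC^n$ over $\CC$. If a complex functional $\xi^*$ vanishes on $\K_j$, then $\xi^*R_j(\theta)e^{\sA_j\tau}\sB_j=0$ for all $\theta$ and $\tau$. The Fourier coefficients in $\theta$ give $\xi_k^*e^{\sA_{jk}\tau}\sB_{jk}=0$ for each $k$. So $\xi=0$ by the Kalman condition. If $\xi^*$ vanishes on $\Omega_0'$, then $\xi^*F_0\equiv0$, and $\xi=0$ by the independence of the rows. Lemma \ref{complex} now shows that the shapes of the reachable sets tend to $\Sh\Omega$. This proves Theorem \ref{small}.

{\it Step 5. The factor $\Omega_0$.} Let $\ka=1$. The value of the support function of $\Omega_0'$ at $\xi_0$ is $\|p\|$, where
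$$p=\Real\bigl((\Phi^*)^{-1}(\xi_0,0,\dots,0)\bigr)\in E .$$
If the real-linear map $\xi_0\mapsto p$ is onto $E$, then its adjoint identifies $\Omega_0$ with $\Omega_0'$, and Theorem \ref{large} follows.

So let $p\in E$, and write $p=(\Phi^*)^{-1}\xi$ with $\xi=(\xi_0,\dots,\xi_r)$. Then $\xi^*F=p^*B$ is absolutely integrable. Define $\zeta(T)$ by $\zeta_0=\xi_0$ and $Y_j(T)^*\zeta_j=\xi_j$, so that $\zeta^*Z=\xi^*F$. Since $\Omega$ spans $\CC^n$, there are $c,C>0$ such that for large $T$
$$c|\zeta(T)|\le\max_{z\in\Omega_T}|\zeta(T)^*z|\le C\int_0^\infty|\xi^*F|\,dt .$$
Thus $\zeta(T)$ is bounded. As $Y_j(T)\to0$, we get $\xi_j=0$ for $j\ge1$, which is what we need. \qquad$\Box$

\subsection{Proof of Theorem \ref{converse}}
Let $\K_1,\dots,\K_r$ be full-dimensional standard bodies with data $(\sA_j,\sB_j,R_j)$. Take $\ka=1$ for large time and $\ka=-1$ for small time. Put
$$s_j=t^{\ka j},\qquad\psi_j=(s_j^2,\dots,s_j^{q_j+1}),\qquad\Phi_j=R_j(-\psi_j)e^{\ka\sA_js_j},$$
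and consider the system
$$\dot x_j=\dot\Phi_j\Phi_j^{-1}x_j+|\dot s_j|\sB_ju,\quad j=1,\dots,r,\quad u\in U .$$
We have $R_j(\theta)=\exp(\sum_l\theta_lJ_{jl})$, where the constant matrices $J_{jl}$ commute with one another and with $\sA_j$. So the coefficients are polynomial if $\ka=1$ and rational if $\ka=-1$. In the latter case $\Phi^{-1}B$ is absolutely integrable at zero, since the $\sA_j$ are Hurwitz.

By (\ref{reach}), the set $\D(T)$ is an invertible real linear image of $\int_0^TZU\,dt$, where
$$Z_j=|\dot s_j(t)|\,R_j(\psi_j(t))\,e^{\sA_j|s_j(T)-s_j(t)|}\,\sB_j .$$
Lemma \ref{limit} applies, after the substitution $t\mapsto1/t$ if $\ka=-1$. It shows that these sets tend to the body $\K_1\times\dots\times\K_r$. In particular, $\D(T)$ is eventually a body. \qquad$\Box$

\section{Quasi-periodic case}
Theorem \ref{large} and the periodic theory \cite{fig} might suggest that the shapes for a quasi-periodic system are asymptotically quasi-periodic. We show that this can fail completely.

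A \emph{zonoid} is a Hausdorff limit of finite sums of segments centered at the origin. Let $\mathbb S_{\rm z}\subset\mathbb S$ be the closed set of shapes of $n$-dimensional zonoids. For a single-input system every $\D(T)$ is a zonoid, so all limit points of $\Sh\D(T)$ lie in $\mathbb S_{\rm z}$.

Let $n\ge2$. Denote by ${\cal A}$ the Banach space of analytic maps $a=\sum_{k\ne0}a_ke^{ik\cdot\theta}$ from $\T^2$ to $\R^{n-1}$ with zero mean and finite norm $\sum|a_k|e^{|k|}$. For $\omega\in\R$ and $a\in{\cal A}$ consider the system
\begin{equation}\label{qp}
\dot x_1=u,\quad\dot y=a(t,\omega t)\,x_1,\qquad(x_1,y)\in\R\times\R^{n-1},\quad|u|\le1 .
\end{equation}

\begin{theorem}\label{wild}
For a residual set of pairs $(\omega,a)\in\R\times{\cal A}$, the reachable sets of system {\rm(\ref{qp})} are bodies for all $T>0$, and the set of limit points of $\Sh\D(T)$ as $T\to\infty$ is the whole of $\mathbb S_{\rm z}$.
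\end{theorem}

Every central symmetric convex body in the plane is a zonoid. So for $n=2$ the shape of one reachable set returns infinitely often to every open subset of $\mathbb S$.

The proof uses approximation by periodic flows, in the manner of Anosov and Katok \cite{ak}. It views $\D(T)$ as the lift zonoid \cite{km} of the temporal distribution \cite{ds} of an ergodic integral.

\begin{proof}
Put $S(t)=\int_0^ta(\tau,\omega\tau)\,d\tau$. The invertible map $(x_1,y)\mapsto(x_1,S(T)x_1-y)$ takes $\D(T)$ to
$${\cal Z}(T)=\int_0^T(1,S(t))\,[-1,1]\,dt .$$
For a trigonometric polynomial $Q:\T^1\to\R^{n-1}$ put ${\cal Z}_Q=\int_0^{2\pi}(1,Q(\tau))[-1,1]\,d\tau$.

The shapes of the full-dimensional sets ${\cal Z}_Q$ are dense in $\mathbb S_{\rm z}$. Indeed, after a small perturbation and a dilation, a sum of segments has the form $\sum c_l(1,w_l)[-1,1]$ with $c_l>0$ and $\sum c_l=2\pi$. This is ${\cal Z}_Q$ for a step function $Q$, and $Q$ can be approximated in $L^1$ by trigonometric polynomials.

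For $\sigma\in\mathbb S_{\rm z}$ and a positive integer $N$, let $O(\sigma,N)$ be the set of pairs $(\omega,a)$ such that, for some $T>N$, the set ${\cal Z}(T)$ is a body with $\rho(\Sh{\cal Z}(T),\sigma)<1/N$. This set is open, since ${\cal Z}(T)$ is continuous in $(\omega,a)$ for fixed $T$.

To prove density, it suffices to approximate pairs $(p/q,a_0)$, where $a_0\in{\cal A}$ is a trigonometric polynomial and $p/q$ is in lowest terms with $q$ larger than the degree of $a_0$. No frequency $k=(k_1,k_2)$ of $a_0$ satisfies $k_1q+k_2p=0$. Hence $\int_0^ta_0(\tau,\omega\tau)\,d\tau$ is bounded, uniformly in $t$ and in $\omega$ near $p/q$. Choose $Q$ such that ${\cal Z}_Q$ is a body with $\rho(\Sh{\cal Z}_Q,\sigma)<1/N$. Fix an arbitrarily small $\eta>0$, and put
$$a(\theta)=a_0(\theta)+\eta\,Q'(q\theta_2-p\theta_1),\qquad\omega=(p+\delta)/q,\qquad T=2\pi/\delta .$$
As $\delta\to+0$, we have, uniformly in $t$,
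$$S(t)=\frac\eta\delta\bigl(Q(\delta t)-Q(0)\bigr)+O(1).$$
So an invertible linear map takes ${\cal Z}(T)$ to $\int_0^{2\pi}(1,Q(\tau)+O(\delta))[-1,1]\,d\tau$, which tends to ${\cal Z}_Q$. Thus $(\omega,a)\in O(\sigma,N)$ for small $\delta$, and $O(\sigma,N)$ is dense.

Intersect the sets $O(\sigma,N)$ over all $N$ and over a countable dense set of $\sigma\in\mathbb S_{\rm z}$. For a pair in this residual set, each of these $\sigma$ is a limit point of the shapes. The set of limit points is closed, so it equals $\mathbb S_{\rm z}$. Finally, the components of $(1,S)$ are linearly independent on some interval. By analyticity they are independent on every interval, so all $\D(T)$ are bodies.
\end{proof}

The residual set may be taken to contain only irrational $\omega$, and these are then necessarily Liouville numbers. Indeed, for Diophantine $\omega$ we have $S(t)=b(t,\omega t)-b(0,0)$ with an analytic function $b$. If the components of $a$ are linearly independent, the shapes then tend to that of $\int_{\T^2}(1,b(\theta))[-1,1]\,d\theta$. We do not know what the limit shapes are for general quasi-periodic systems with Diophantine frequencies.

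\end{document}
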